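\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jx}{\langle x\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Learning cost versus final optimality in constrained residual reinforcement learning: a sharp law for well-tuned single-input linear loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In constrained residual reinforcement learning, an agent corrects a conventional controller inside a tube around that controller's output. We determine how the tube governs the cost of learning. We consider single-input linear plants in continuous time, with quadratic cost, full state measurement and white noise in every state. The unknown plant lies in a small ball around a model for which the base controller is optimal. For every nonzero Lipschitz tube with a quadratic stability certificate, the answer depends, up to constants, on one number: the gap $D$ between the best average cost inside the tube and the unconstrained optimum. One agent has regret $O(\log(1+D\sqrt T)/D)$ against the best policy in the tube, uniformly over plants and horizons $T\ge1$. For large $T$, a lower bound of the same form holds for every agent on local averages over plants. The law separates the shapes of the constraint. For a second-order plant, the optimal regret averaged over the ball is of order $\sqrt T/\log T$ for an absolute tube, $T^{1/3}$ for a relative tube, and $\log^2T$ for a relative tube with a dead zone. No tube in our class has a smaller order than the last. We obtain the corresponding rates for every plant order.
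\end{abstract}

\begin{IEEEkeywords}
adaptive control, residual reinforcement learning, state-dependent constraints, regret, closed-loop identification.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{ndustrial} motion controllers are tuned on a model and then run on a machine that differs from it. Learning from operating data can recover the lost performance, provided that it does not endanger the machine. Residual reinforcement learning keeps the existing controller and learns an additive correction \cite{johannink,silver}. Staessens, Lefebvre and Crevecoeur \cite{source} confined this correction to a tube, so that the base controller can keep the loop stable whatever the agent does. They called the method constrained residual reinforcement learning (CRRL).

Their experiments on a slider-crank examine how the constraint affects performance during learning and after convergence. They compared an absolute tube, of constant width, with a relative tube, whose width is proportional to the base controller's output. At a similar loss during exploration, the absolute tube delivered only about half of the final improvement. They proposed adaptive, state-dependent constraints as future work. Stability analyses, such as those in \cite{source,kim}, identify tubes that are safe. They do not say which safe tube is best for learning.

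Without a constraint, the cost of learning is well understood. Data generated by a fixed linear feedback cannot separate the drift matrix from the input matrix \cite{polderman}. An agent must therefore perturb its own actions, and the regret of linear quadratic (LQ) control over a horizon $T$ is of order $\sqrt T$ \cite{sf,cassel,zs}. Logarithmic or polylogarithmic regret becomes possible when the optimal policy is sufficiently exciting \cite{szpruch,wang}, or when prior structure makes the optimal controller identifiable \cite{cassel,liu,vignola}. Transitions between the two rates are known for memoryless LQ problems \cite{zsphase} and for pricing with offline data \cite{bu}.

The closest work on constraints is that of Schiffer and Janson \cite{schiffer}. They observed that enforcing safety makes the controller nonlinear and so provides free exploration, and used this to obtain $\tilde O(\sqrt T)$ regret for scalar plants. Regret in constrained LQ control is also studied in \cite{hutchinson}. To our knowledge, no earlier result measures this free exploration sharply for a general state-dependent constraint, or ranks the shapes of a constraint by their optimal regret.

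This paper does both for single-input, continuous-time LQ loops with full state measurement and white noise in every state. We assume that the base controller is well tuned: the plant lies in a small ball around a model for which that controller is optimal. The contributions are the following.
\begin{itemize}
\item A trade-off law for every nonzero Lipschitz tube with a quadratic stability certificate. If the tube gives up $D$ per unit time after convergence, an explicit agent has regret $O(\log(1+D\sqrt T)/D)$ against the best policy in the tube. For large $T$, a lower bound of this form holds for all agents on local averages over plants.
\item The exact order of the optimal plant-averaged regret for absolute and relative tubes. For every plant order $n\ge2$, the relative tube is better by a power of $T$.
\item A tube that has the smallest order of plant-averaged regret in the whole class: the relative tube with a dead zone.
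\end{itemize}

\section{Methodology}

\subsection{Reinforcement Learning}

The plant has state $x\in\R^n$ and input $u\in\R$. It obeys
\begin{equation}\label{eq:plant}
dx_t=(Ax_t+bu_t)\,dt+dW_t,\qquad x_0=0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$. All entries of $\theta=[A\ \ b]$ are unknown. With the regressor $\phi=(x,u)$, the drift is $\theta\phi$. The running cost is $x^\top Qx+u^2$ for a known $Q\succ0$. For a stabilizable plant, let $P_\theta\succ0$ solve
\begin{equation}\label{eq:riccati}
A^\top P_\theta+P_\theta A-P_\theta bb^\top P_\theta+Q=0 .
\end{equation}
Without constraints, the optimal gain is $K_\theta=-b^\top P_\theta$ and the optimal average cost is $\tr P_\theta$.

The base controller is $u=Kx$, where $K=K_{\theta_0}$ for a stabilizable nominal model $\theta_0=[A_0\ \ b_0]$ with $b_0\ne0$. The true plant lies in the closed Frobenius ball $\Theta_r$ of radius $r$ around $\theta_0$. The row vector
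\[
L_\theta=K_\theta-K
\]
is the mistuning of the base controller. For a ball $U$, we write $2U$ and $4U$ for its concentric dilations.

\subsection{Constrained Residual Reinforcement Learning}

A tube is described by its half-width $\rho(x)\ge0$. The applied input is
\begin{equation}\label{eq:crrl}
u_t=Kx_t+w_t,\qquad w_t=\rho(x_t)\pi_t,\qquad \pi_t\in[-1,1].
\end{equation}
An \emph{agent} chooses $\pi_t$ as a progressively measurable function of the state history and of an independent random seed. This includes model-free methods. The drift grows at most linearly, so Girsanov's theorem defines the law $\Pb_\theta$ of the closed loop \cite{ks}.

\begin{definition}\label{def:safe}
A tube $\rho$ is \emph{admissible} if it is Lipschitz, is not identically zero, and there are $\Pi\succ0$ and $\gamma,C>0$ such that
\begin{equation}\label{eq:safe}
2x^\top\Pi\big(A_0x+b_0(Kx+w)\big)\le C-\gamma|x|^2
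\end{equation}
for all $x$ and all $|w|\le\rho(x)$.
\end{definition}

As in \cite{source}, the Lyapunov inequality must hold for every residual action. For $\Pi=P_{\theta_0}$ its left side equals $-x^\top Qx-(Kx)^2-2wKx$. It therefore holds whenever $\rho(x)\le\frac12|Kx|+\text{const}$, which is the classical LQ gain margin. In particular, the following three tubes are admissible.

\subsubsection{Absolute CRRL} Here $\rho(x)=\beta_a$ with $\beta_a>0$.

\subsubsection{Relative CRRL} Here $\rho(x)=\beta_r|Kx|$ with $0<\beta_r\le\frac12$. This tube closes where the base controller's output changes sign.

\subsubsection{Dead-zone CRRL} Here $\rho(x)=\beta_r(|Kx|-\delta)_+$ with $0<\beta_r\le\frac12$ and $\delta>0$. The agent cannot act while the base output is small. Unlike the dead zones of robust adaptive control, this one restricts the action and not the parameter update.

\subsubsection{Performance measures} Let $J_\theta^\rho$ be the smallest long-run average cost attainable in the tube when $\theta$ is known. Optimality after convergence is measured by the \emph{gap}
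\begin{equation}\label{eq:gap}
D_\theta=J_\theta^\rho-\tr P_\theta\ge0 .
\end{equation}
The cost of learning is measured by the \emph{regret}
\begin{equation}
R_T(\theta)=\E_\theta\int_0^T\big(x_t^\top Qx_t+u_t^2-J^\rho_\theta\big)\,dt .
\end{equation}

\subsubsection{Algorithm}\label{sec:alg}
Write
\[
\cL_\theta^wf=\tfrac12\Delta f+\big((A+bK)x+bw\big)^\top\nabla f .
\]
Appendix~\ref{app:A} shows that there is a $C^2$ function $h_\theta$ of polynomial growth, with $h_\theta(0)=0$, such that
\begin{equation}\label{eq:hjb}
D_\theta=\min_{|w|\le\rho(x)}\big\{(w-L_\theta x)^2+\cL_\theta^wh_\theta(x)\big\}.
\end{equation}
The minimizer is the optimal residual. It is given by
\begin{equation}\label{eq:opt}
w_\theta=\clip v_\theta,\qquad v_\theta(x)=L_\theta x-\tfrac12b^\top\nabla h_\theta(x),
\end{equation}
where $\clip$ is the projection onto $[-\rho(x),\rho(x)]$.

Fix a ball $O\subset\R^n$ and $\rho_0>0$ such that $\rho\ge2\rho_0$ on $4O$. Our agent applies $w=0$ on $[0,1)$. At each time $t=1,2,4,\dots$ it does the following.
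\begin{enumerate}
\item It computes the maximizer $\hat\theta_t$ over $\vartheta\in\Theta_r$ (of least norm, in case of ties) of
\[
\int_0^t(\vartheta\phi_s)^\top dx_s-\frac12\int_0^t|\vartheta\phi_s|^2ds .
\]
\item It computes $\lambda_t=\lambda_{\min}\big(\int_0^t\phi_s\phi_s^\top ds\big)$. If $\lambda_t<\sqrt t$, then $[t,2t)$ is a \emph{probing epoch}.
\item On $[t,2t)$ it applies $w=w_{\hat\theta_t}(x)$, with one exception. In a probing epoch, while $x\in O$, it applies $w=\clip(L_{\hat\theta_t}x+\rho_0t^{-1/4})$.
\end{enumerate}
This is certainty equivalence with probing on demand, an idea that goes back to self-tuning regulators \cite{laiwei}. The agent is deterministic and knows neither $T$ nor $D_\theta$.

\subsection{Learning-cost guarantees for a well-tuned base controller}

Define
\begin{equation}\label{eq:psi}
\Psi(T,D)=\frac{\log(1+D\sqrt T)}{D}=\frac12\int_0^T\frac{dt}{\sqrt t+Dt},
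\end{equation}
with $\Psi(T,0)=\sqrt T$. The first theorem expresses the cost of learning in terms of the final gap.

\begin{theorem}\label{th:law}
Consider the loop \eqref{eq:plant}, \eqref{eq:crrl} with $K=K_{\theta_0}$ and an admissible tube $\rho$. There are $\bar r,c,C>0$, depending only on $\theta_0$, $Q$, $\rho$ and the choice of $O$ and $\rho_0$, such that the following holds for $0<r\le\bar r$.
\begin{enumerate}
\item[(a)] For every $\theta\in\Theta_r$ and $T\ge1$, the agent of Section~\ref{sec:alg} satisfies
\begin{equation}
R_T(\theta)\le C\,\Psi(T,D_\theta).
\end{equation}
If $D_\theta>0$, it almost surely has finitely many probing epochs.
\item[(b)] For every ball $U$ with $2U\subset\Theta_r$ there is a $T_U$ such that every agent satisfies, for all $T\ge T_U$,
\begin{equation}
\int_{2U}R_T(\theta)\,d\theta\ge c\int_U\Psi(T,D_\theta)\,d\theta .
\end{equation}
\end{enumerate}
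\end{theorem}
\noindent The proof is in Appendix~\ref{app:B}.

A lower bound cannot hold at each plant separately, since an agent may simply guess that plant. The ball in (b) can be arbitrarily small, however, and $c$ does not depend on it.

The second theorem concerns the optimal plant-averaged regret
\[
\mathcal R_T=\inf_{\text{agents}}\ \frac1{|\Theta_r|}\int_{\Theta_r}R_T(\theta)\,d\theta .
\]
We write $\asymp$ for equality up to positive constant factors, and $L_\theta^\perp$ for the component of $L_\theta$ orthogonal to $K$.

\begin{theorem}\label{th:shape}
In the setting of Theorem~\ref{th:law}, fix a tube and a sufficiently small $r>0$. The following estimates hold for $\theta\in\Theta_r$ and large $T$, with constants independent of $\theta$ and $T$.
\begin{enumerate}
\item[(a)] For the \underline{absolute} tube,
\[
ce^{-C/|L_\theta|^2}\le D_\theta\le Ce^{-c/|L_\theta|^2},\quad
\mathcal R_T\asymp\frac{\sqrt T}{(\log T)^{n/2}} .
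\]
The lower bound on $\mathcal R_T$ holds for all $r$ below a threshold that does not depend on $\beta_a$.
\item[(b)] For the \underline{relative} tube, $D_\theta\asymp|L_\theta^\perp|^3$ and
\[
\mathcal R_T\asymp\begin{cases}T^{(4-n)/6},&n\le3,\\ \log^2T,&n=4,\\ \log T,&n\ge5.\end{cases}
\]
\item[(c)] For the \underline{dead-zone} tube, $D_\theta\asymp|L_\theta|^2$ and
\[
\mathcal R_T\asymp\begin{cases}T^{1/4},&n=1,\\ \log^2T,&n=2,\\ \log T,&n\ge3.\end{cases}
\]
\item[(d)] For every admissible tube, $\mathcal R_T$ is at least a positive constant times the rate in (c).
\end{enumerate}
The agent of Section~\ref{sec:alg} attains the rates in (a)--(c).
\end{theorem}
\noindent The proof is in Appendix~\ref{app:C}.

\section{Results and Discussion}

\subsection{Learning process}

Theorem~\ref{th:law} rests on the two roles of the signal
\[
e_t=u_t-K_\theta x_t=w_t-L_\theta x_t .
\]
Its mean square is the excess cost over the unconstrained optimum. It is also the signal that separates $A$ from $b$, since the drift equals $(A+bK_\theta)x+be$. The tube forces every agent to spend an energy of about $D_\theta t$ in this signal.

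That energy would be useless for identification if $e$ were a linear function of $x$. The main step of the proof rules this out. Where the tube is wide, the optimal $e$ is $O(D_\theta^{3/4})$, which is far below its root mean square $D_\theta^{1/2}$. A linear function cannot behave in this way. A fixed fraction of the performance lost to the tube is therefore returned as information.

Learning thus has two phases. Up to a time of order $D_\theta^{-2}$ the agent has to pay for its own excitation, and the regret bound grows like $\sqrt T$. After that the tube supplies the excitation, and the bound grows like $D_\theta^{-1}\log T$. The coefficient of $\log T$ and the final gap are reciprocal, up to constants.

\subsection{The importance of the shape of the constraint}

An absolute tube clips a small correction only during rare, large excursions, so its gap is exponentially small. A relative tube clips the correction around the zero crossings of the base output. The clipped region is a wedge with angle of order $|L_\theta^\perp|$, and the squared clipping error there is of order $|L_\theta^\perp|^2$. This gives the cubic gap. The closing of the relative tube, which is visible in the measured signals of \cite{source}, is thus the source of its advantage in our model. A dead zone widens the wedge to a slab. Its gap is quadratic, the largest order any tube can have. Table~\ref{tab} lists the rates for a second-order plant.

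\begin{table}[htbp]
\caption{Optimal plant-averaged regret for $n=2$.}\label{tab}
\centering
\begin{tabular}{l|l|l}
\hline
Tube & Half-width $\rho$ & Order of $\mathcal R_T$\\
\hline
Absolute & $\beta_a$ & $T^{1/2}/\log T$\\
Relative & $\beta_r|Kx|$ & $T^{1/3}$\\
Dead zone & $\beta_r(|Kx|-\delta)_+$ & $\log^2T$\\
\hline
\end{tabular}
\end{table}

Each tube is compared with its own best policy, but the separation does not come from a particular choice of widths. By Theorem~\ref{th:shape}(a), the absolute lower bound holds on a common ball for every $\beta_a$. This includes any width whose average final cost is equal to, or worse than, that of the relative tube.

A worst-case criterion would miss the separation. The minimax regret over $\Theta_r$ is of order $\sqrt T$ for every admissible tube. This follows from $\Psi\le\sqrt T$ and from \eqref{eq:twopoint} below at $\theta=\theta_0$.

\subsection{CRRL performance compared to the base controller}

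The base controller exceeds the unconstrained optimum by an amount of order $|L_\theta|^2$. After convergence, the relative tube forfeits only a fraction $O(|L_\theta|)$ of this possible improvement. By \eqref{eq:fraction}, the dead-zone tube forfeits a fraction $O(\delta+|L_\theta|)$. The fast rates are therefore compatible with keeping nearly all of the benefit of learning.

The loss against the \emph{unconstrained} optimum is $D_\theta T+R_T$. Since $DT+\Psi(T,D)\ge c\sqrt T$ for all $D$, our results agree with the $\sqrt T$ lower bounds of \cite{sf,cassel,zs}.

\subsection{Scope}

The constants depend on $\beta_a$, $\beta_r$ and $\delta$, so Theorem~\ref{th:shape} ranks the tubes for long horizons only. Regret measures the total loss against converged performance, whereas the experiments in \cite{source} report temporary drops below the base controller on a nonlinear machine. Our theorems support the preference for relative constraints found there, but they do not model those experiments. Our agent solves \eqref{eq:hjb} once per epoch, and we do not study the computational cost of doing so.

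\section{Conclusions and Future Work}

For well-tuned single-input LQ loops with noise in every state, the final gap of an admissible tube determines the cost of learning in it, up to constants. In plant-averaged regret, relative constraints beat absolute ones by a power of the horizon when $n\ge2$. Adding a dead zone gives the best order among all admissible tubes. The case of several inputs remains open. There each input direction needs excitation, and we do not expect one scalar gap to suffice. Noise that enters only through the actuator, and base controllers that are far from optimal, are also not covered.

\appendices

\section{Ergodic estimates for admissible tubes}\label{app:A}

Write $\jx=1+|x|$ and $\|f\|_{(p)}=\sup_x|f(x)|/\jx^p$. For a random variable, $\|X\|_p=(\E|X|^p)^{1/p}$. A \emph{feedback} is a Borel function $w$ with $|w|\le\rho$.

Since $|\phi|\le C\jx$ in the tube, there is an $r_0\in(0,1]$ such that \eqref{eq:safe} holds for all plants in $\Theta_{r_0}$, with $\gamma/2$ and a larger $C$. On this ball $A+bK$ is Hurwitz, $P_\theta$ is smooth and $|L_\theta|\le C|\theta-\theta_0|$. With $V=1+x^\top\Pi x$, direct differentiation gives
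\begin{equation}\label{eq:lyap}
\cL_\theta^wV^p\le C-cV^p,\qquad \cL_\theta^we^{\kappa V}\le C-ce^{\kappa V}
\end{equation}
for every $p>0$, a small $\kappa>0$ and all $|w|\le\rho(x)$. Hence, under any agent, all moments of $x_t$ are bounded uniformly in $t$.

In Appendices~\ref{app:A} and~\ref{app:B}, the constants $c,C>0$ may change from line to line and may depend on an index $p$. They do not depend on $r\le r_0$, the plant, the agent or time.

We use four known results.
\begin{enumerate}
\item[(F1)] Suppose a Markov kernel satisfies $\mathsf PV'\le\gamma'V'+C'$ with $V'\ge0$ and $\gamma'<1$. Suppose also that $\mathsf P(x,\cdot)\ge\alpha\nu$ on $\{V'\le R\}$, for a probability measure $\nu$, some $\alpha>0$ and some $R>2C'/(1-\gamma')$. Then it has a unique invariant law, to which it converges geometrically in the supremum norm weighted by $1+V'$. The constants depend only on $\gamma',C',\alpha,R$ \cite{hm}.
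\item[(F2)] Consider a diffusion with unit noise and measurable drift bounded by $M$, killed on leaving a ball $2B$. Its transition density at time one is bounded below on $B\times B$ by a positive constant depending only on $n$, $M$ and the radius \cite{aronson}.
\item[(F3)] Let $g$ be measurable with $|g|\le M$ on a ball $4B$. If $h\in C^2$ and $\frac12\Delta h+g^\top\nabla h=f$ there, then
\[
\sup_B|\nabla h|\le C\Big(\int_{4B}|h|+\sup_{4B}|f|\Big)
\]
\cite[Thms.~9.11 and 9.20]{gt}. An invariant law of a unit-noise diffusion with locally bounded drift $g$ has a continuous density $\mu$, and $\sup_B\mu\le C\inf_B\mu$ \cite{bkr}, \cite[Thm.~8.20]{gt}. Here $C$ depends only on $n$, $M$ and the radius.
\item[(F4)] Under \eqref{eq:lyap}, let $f(x,w)\ge0$ be locally Lipschitz and of polynomial growth. Then $\min_{|w|\le\rho}\{f+\cL_\theta^wh\}=\lambda$ has a solution with $\lambda\in\R$ and $h\in C^2$ of polynomial growth \cite[Sec.~3.7]{abg}.
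\end{enumerate}

\begin{lemma}\label{lem:erg}
Let $\theta\in\Theta_{r_0}$, let $w$ be a feedback with transition semigroup $\mathsf P_t$, and let $p\ge1$.
\begin{enumerate}
\item[(a)] There is a unique invariant law $\mu$, and
\[
\|\mathsf P_tf-\mu(f)\|_{(p)}\le Ce^{-ct}\|f\|_{(p)} .
\]
\item[(b)] Its density satisfies $ce^{-C|x|^2}\le\mu(x)\le Ce^{-c|x|^2}$.
\item[(c)] Suppose $h\in C^2$ has polynomial growth and $f+\cL_\theta^wh=\lambda$, where $\lambda$ is constant and $\|f\|_{(p)}<\infty$. Then $\lambda=\mu(f)$,
\begin{equation}\label{eq:poisson}
h-\mu(h)=\int_0^\infty(\mathsf P_tf-\lambda)\,dt,
\end{equation}
and $\|h-h(0)\|_{(p)}+\|\nabla h\|_{(p+1)}\le C\|f\|_{(p)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply (F1) to $\mathsf P_1$ with $V'=V^{p/2}$. The drift condition follows from \eqref{eq:lyap} and the minorization from (F2). Inequality \eqref{eq:lyap} extends the estimate to non-integer times.

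(b) After rescaling the ball $B(x,1/\jx)$ to unit size, the drift is bounded uniformly in $x$. So the Harnack inequality in (F3) holds on all these balls with one constant. By \eqref{eq:lyap}, $\mu(e^{\kappa V})\le C$, and the upper bound follows. The same moment bound shows that the density is at least $c$ at some point of a fixed ball. Joining this point to $x$ by a chain of $O(\jx^2)$ such balls gives the lower bound.

(c) Dynkin's formula, with localization justified by \eqref{eq:lyap}, gives $h-\mathsf P_th=\int_0^t(\mathsf P_sf-\lambda)\,ds$. By (a) the left side converges as $t\to\infty$. This forces $\lambda=\mu(f)$ and yields \eqref{eq:poisson}, hence the bound on $h$. For the gradient, apply (F3) to $h-\mu(h)$ on the rescaled ball $B(x,1/\jx)$.
\end{proof}

By (F4), equation \eqref{eq:hjb} has a solution $h_\theta$ with some constant on the left. We denote that constant by $D_\theta$, and check in Lemma~\ref{lem:gap} that it agrees with \eqref{eq:gap}. Put
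\[
d_\theta(x)=(|L_\theta x|-\rho(x))_+ .
\]

\begin{lemma}\label{lem:value}
Let $r\le r_0$ and $\theta,\theta'\in\Theta_r$.
\begin{enumerate}
\item[(a)] $D_\theta=\mu(d_\theta^2)$ for the invariant law $\mu$ of some feedback, and $D_\theta+\|h_\theta\|_{(2)}+\|\nabla h_\theta\|_{(3)}\le C|L_\theta|^2$.
\item[(b)] $|v_\theta(x)-v_{\theta'}(x)-(L_\theta-L_{\theta'})x|\le Cr|\theta-\theta'|\jx^5$.
\end{enumerate}
If $r$ is small enough, then also:
\begin{enumerate}
\item[(c)] $|\sqrt{D_\theta}-\sqrt{D_{\theta'}}|\le C|\theta-\theta'|$.
\item[(d)] On $4O$ we have $|v_\theta|\le\rho_0$ and $|L_\theta x|\le\rho_0$. On $O$ we have $|v_\theta(x)-L_\theta x|\le CD_\theta^{3/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $\theta$ and mark quantities belonging to $\theta'$ by a prime. Let $F=A+bK$ and
\[
H(x,y,p)=\min_{|w|\le\rho(x)}\{(w-y)^2+wp\}.
\]
Then \eqref{eq:hjb} reads
\[
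D=\tfrac12\Delta h+(Fx)^\top\nabla h+H(x,Lx,b^\top\nabla h).
\]
The minimizer is $\clip(y-p/2)$, so $|\partial_pH|\le\rho(x)$ and $|\partial_yH|\le4|y|+|p|$.

(a) We have $H(x,Lx,0)=d^2$. The bound on $\partial_pH$ therefore gives a feedback $\tilde w$ with $H(x,Lx,b^\top\nabla h)=d^2+\tilde w\,b^\top\nabla h$. Thus $d^2+\cL_\theta^{\tilde w}h=D$. Apply Lemma~\ref{lem:erg}(c), using $\|d^2\|_{(2)}\le|L|^2$.

(b) Subtract the equations for $\theta$ and $\theta'$. In the same way we obtain a feedback $\tilde w$ with $f+\cL_\theta^{\tilde w}(h-h')=D-D'$, where
\begin{align*}
f={}&((F-F')x)^\top\nabla h'\\
&+H(x,Lx,b^\top\nabla h')-H(x,L'x,b'^\top\nabla h').
\end{align*}
Part (a) and the bounds on the derivatives of $H$ give $\|f\|_{(4)}\le Cr|\theta-\theta'|$. By Lemma~\ref{lem:erg}(c),
\begin{equation}\label{eq:liph}
\|\nabla h-\nabla h'\|_{(5)}\le Cr|\theta-\theta'| .
\end{equation}
Together with (a) and \eqref{eq:opt}, this proves (b). Taking $\theta'=\theta$ also shows that $h_\theta$ is unique.

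(c) From now on $\mu$ is the invariant law of $w_\theta$ on the plant $\theta$, and $e=w_\theta-Lx$. By Lemma~\ref{lem:erg}(c), $\mu(e^2)=D$. Let $\theta'$ be any point of $\Theta_{r_0}$. The function $\cL_\theta^{w_\theta}h'$ has polynomial growth, so its $\mu$-mean is zero by the same lemma. Insert $w_\theta$ in the equation for $\theta'$ and integrate against $\mu$. This gives
\begin{align*}
D'&\le\mu\big((w_\theta-L'x)^2+(\nabla h')^\top(\theta'-\theta)\phi\big)\\
&\le D+\langle G,\theta'-\theta\rangle+C|\theta'-\theta|^2
\end{align*}
for a matrix $G$ independent of $\theta'$. The second line uses \eqref{eq:liph} on $\Theta_{r_0}$ and the smoothness of $L_\theta$.

Since $D'\ge0$, a step of length $s\le r_0/2$ in the direction $-G$ gives $|G|\le D/s+Cs$. For small $r$ we may take $s=\sqrt D\le Cr$, or let $s\to0$ if $D=0$. Hence $|G|\le C\sqrt D$, and so $D'\le(\sqrt D+C|\theta'-\theta|)^2$. Exchanging the two plants proves (c).

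(d) The first two bounds follow from (a) for small $r$. By invariance of $\mu$ and Lemma~\ref{lem:erg}(a),
\[
\mu(|\mathsf P_te^2-D|)\le\min(2D,Ce^{-ct}).
\]
Integrating in $t$ and using \eqref{eq:poisson} gives $\mu(|h-\mu(h)|)\le CD^{3/4}$. By Lemma~\ref{lem:erg}(b), also $\int_{4O}|h-\mu(h)|\le CD^{3/4}$.

On $4O$ there is no clipping, so $e=-\frac12b^\top\nabla h$. There \eqref{eq:hjb} becomes
\[
\tfrac12\Delta h+\big(Fx+b(Lx+e/2)\big)^\top\nabla h=D,
\]
an equation with bounded drift. By (F3), $\sup_O|\nabla h|\le CD^{3/4}$.
\end{proof}

Define the excess cost of an action, and its accumulated mean, by
\begin{align*}
\Gamma_\theta(x,w)&=(w-L_\theta x)^2+\cL_\theta^wh_\theta(x)-D_\theta,\\
\bar R_T(\theta)&=\E_\theta\int_0^T\Gamma_\theta(x_t,w_t)\,dt .
\end{align*}

\begin{lemma}\label{lem:gap}
Let $\theta\in\Theta_{r_0}$. For $|w|\le\rho(x)$ and $v\in\R$,
\begin{equation}\label{eq:convex}
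\begin{aligned}
\Gamma_\theta(x,w)&\ge(w-w_\theta(x))^2,\\
\Gamma_\theta(x,\clip v)&\le(v-v_\theta(x))^2 .
\end{aligned}
\end{equation}
For every agent, the signal $e_t=w_t-L_\theta x_t$ satisfies
\begin{equation}\label{eq:energy}
\int_s^te^2=D_\theta(t-s)+\int_s^t\Gamma_\theta+Z_{s,t},
\end{equation}
where $|\E Z_{s,t}|\le C$ and $\|Z_{s,t}\|_p\le C(1+\sqrt{t-s})$. Moreover, \eqref{eq:gap} holds and $|R_T-\bar R_T|\le C$.
\end{lemma}

\begin{proof}
Completing the square gives $\Gamma_\theta=(w-v_\theta)^2-(w_\theta-v_\theta)^2$. The first inequality in \eqref{eq:convex} is then the projection inequality for an interval. For $w=\clip v$, the projection inequality reads $(w_\theta-v)^2\ge(w-v)^2+(w-w_\theta)^2$. Hence
\[
\Gamma_\theta\le2(w-w_\theta)(v-v_\theta)-(w-w_\theta)^2\le(v-v_\theta)^2 .
\]
It\^o's formula gives \eqref{eq:energy} with
\[
Z_{s,t}=h_\theta(x_s)-h_\theta(x_t)+\int_s^t\nabla h_\theta^\top dW .
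\]
The bounds on $Z_{s,t}$ follow from the moment bounds and the Burkholder--Davis--Gundy inequality. Finally, \eqref{eq:riccati} gives
\[
x^\top Qx+u^2-\tr P_\theta-D_\theta=\Gamma_\theta-\cL_\theta^w(x^\top P_\theta x+h_\theta).
\]
The expected time integral of the last term is bounded. Since $\Gamma_\theta\ge0$, with equality for $w_\theta$, the remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:occ}
There are $c_0,C_0>0$ with the following property. Let $\cG_t$ be the event that $\int_0^t|x_s|^2ds\le C_0t$ and
\[
\int_{t/2}^t\one_O(x_s)(a^\top x_s+a_0)^2ds\ge c_0t(|a|^2+a_0^2)
\]
for all $(a,a_0)\in\R^{n+1}$. Then $\Pb_\theta(\cG_t^c)\le Ct^{-p}$ for every $p$, every agent, $\theta\in\Theta_{r_0}$ and $t\ge1$.
\end{lemma}

\begin{proof}
It\^o's formula for $V$ bounds $\int_0^t|x|^2$ by $Ct$ plus a martingale whose $L^p$ norms are $O(\sqrt t)$. Markov's inequality then handles the first condition.

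For the second, choose $n+1$ small balls in $O$ around affinely independent points. If they are small enough, every function $a^\top x+a_0$ has modulus at least $c|(a,a_0)|$ throughout one of them. Let $f$ be a nonzero Lipschitz function with $0\le f\le1$, supported in one of the balls, and apply (F4) to this cost. By Lemma~\ref{lem:erg}(b),(c), applied to a minimizing feedback, $\lambda\ge c$ and the solution and its gradient obey uniform polynomial bounds. It\^o's formula gives, for any agent, $\int_{t/2}^tf(x_s)\,ds\ge\lambda t/2+Z$ with $\|Z\|_p\le C\sqrt t$ for all $p$. So each ball is occupied for a time at least $ct$, outside an event of probability at most $Ct^{-p}$.
\end{proof}

\section{Proof of Theorem~\ref{th:law}}\label{app:B}

Take $r$ small enough for Lemma~\ref{lem:value} and for $D_\theta\le1$. We reduce it twice more below. In this appendix $t$ ranges over $1,2,4,\dots$, and
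\[
m_t=\sqrt t+D_\theta t\le2t,\qquad g_t(\theta)=\bar R_{2t}(\theta)-\bar R_t(\theta)\ge0 .
\]
Note that $\Psi(T,D_\theta)\ge\log(1+\sqrt T)$.

\begin{proof}[Proof of part (a)]
Fix $\theta\in\Theta_r$. Write $D=D_\theta$ and $\varepsilon_t=|\hat\theta_t-\theta|$.

\emph{Step 1: the cost of an epoch.} On $[t,2t)$ the agent applies $\clip\hat v$ for a function $\hat v$. By Lemma~\ref{lem:value}(b),(d),
\[
|\hat v-v_\theta|\le C\varepsilon_t\jx^5+C(t^{-1/4}+D^{3/4})\one\{\lambda_t<\sqrt t\}.
\]
From \eqref{eq:convex} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:epoch}
g_t\le Ct\,\|\varepsilon_t^2\|_2+Cm_t\,\Pb(\lambda_t<\sqrt t).
\end{equation}
On $O$ the action is not clipped. Hence, during this epoch,
\begin{equation}\label{eq:eonO}
\one_O(x)\,e^2\le C(\varepsilon_t^2+t^{-1/2}+D^{3/2}).
\end{equation}

\emph{Step 2: excitation from probing.} For $t\ge2$ we claim that
\begin{equation}\label{eq:floor}
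\lambda_t\ge c\sqrt t\quad\text{on }\cG_t .
\end{equation}
If $[t/2,t)$ is not a probing epoch, then $\lambda_t\ge\lambda_{t/2}\ge\sqrt{t/2}$. Otherwise $u=\hat Kx+\eta$ on $O$, with $\hat K$ bounded and $\eta=\rho_0(t/2)^{-1/4}$. The definition of $\cG_t$ gives
\[
\int_{t/2}^t(a^\top x+a_0u)^2\ge c_0t\big(|a+a_0\hat K^\top|^2+a_0^2\eta^2\big).
\]
The right side is at least $c\sqrt t(|a|^2+a_0^2)$, which proves \eqref{eq:floor}.

We now use the regressor $z=(x,e)$. It is related to $\phi$ by a linear map which is bounded together with its inverse. Put
\[
\Sigma_t=\int_0^tz_sz_s^\top ds,\qquad N_t=\int_0^tdW_s\,z_s^\top .
\]
Let $S_t=\tr(N_t\Sigma_t^{-1}N_t^\top)$ if $t\ge2$ and $\cG_t$ holds, and let $S_t=\sqrt t$ otherwise.

Write $(\hat\theta_t-\theta)\phi=Xz$. The likelihood at $\hat\theta_t$ is at least that at $\theta$, so $\tr(X\Sigma_tX^\top)\le2\langle X,N_t\rangle$. By the Cauchy--Schwarz inequality,
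\begin{equation}\label{eq:ls}
\varepsilon_t^2\le4S_t/\lambda_t\quad\text{on }\cG_t,\ t\ge2 .
\end{equation}
Together with \eqref{eq:floor} and $\varepsilon_t\le2$, this gives in all cases
\begin{equation}\label{eq:crude}
\varepsilon_t^2\le CS_t/\sqrt t .
\end{equation}

\emph{Step 3: excitation from the tube.} For $t\ge2$ put
\[
Y_t=1+S_{t/2}+|Z_{t/2,t}|/\sqrt t,\qquad\Lambda=\diag(tI_n,m_t).
\]
We claim that
\begin{equation}\label{eq:excite}
\Sigma_t\succeq c\Lambda/Y_t\quad\text{on }\cG_t .
\end{equation}
Let $\|\cdot\|_I$ be the $L^2$ norm in time on $I=[t/2,t]$. By \eqref{eq:energy}, \eqref{eq:eonO} and \eqref{eq:crude},
\begin{equation}\label{eq:two}
\begin{aligned}
\|e\|_I^2&\ge Dt/2-\sqrt t\,Y_t,\\
\|\one_Oe\|_I^2&\le C\sqrt t\,Y_t+CD^{3/2}t .
\end{aligned}
\end{equation}
Fix $(a,a_0)$ and let $q^2=\int_0^t(a^\top x+a_0e)^2$. The two conditions in $\cG_t$ and the triangle inequality give
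\begin{align}
\sqrt{c_0t}\,|a|&\le q+|a_0|\,\|\one_Oe\|_I,\label{eq:t1}\\
|a_0|\,\|e\|_I&\le q+\sqrt{C_0t}\,|a|\le Cq+C_1|a_0|\,\|\one_Oe\|_I,\label{eq:t2}
\end{align}
where $C_1=\sqrt{C_0/c_0}$. Let $C_2\ge4$ be a large constant.

Suppose first that $D\sqrt t\ge C_2Y_t$. Then \eqref{eq:two} gives $\|e\|_I^2\ge Dt/4\ge m_t/8$ and
\[
\|\one_Oe\|_I^2\le C(C_2^{-1}+\sqrt D)\,Dt .
\]
Since $\sqrt D\le Cr$, we can fix $C_2$ and reduce $r$ so that $C_1\|\one_Oe\|_I\le\frac12\|e\|_I$. Then \eqref{eq:t2} gives $|a_0|\|e\|_I\le Cq$, and \eqref{eq:t1} gives $\sqrt t|a|\le Cq$. So $t|a|^2+m_ta_0^2\le Cq^2$.

Suppose instead that $D\sqrt t<C_2Y_t$. Then $m_t$ and $\|\one_Oe\|_I^2$ are both at most $C\sqrt t\,Y_t$. The coefficient of $u$ in $a^\top x+a_0e$ is $a_0$, so \eqref{eq:floor} gives $\sqrt t\,a_0^2\le Cq^2$. With \eqref{eq:t1} we obtain $t|a|^2+m_ta_0^2\le CY_tq^2$. This proves \eqref{eq:excite}.

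\emph{Step 4: $S_t$ is bounded in $L^4$.} We use the method of mixtures \cite{dlp}. For each fixed matrix $X$,
\[
\E\exp\big(\langle X,N_t\rangle-\tfrac12\tr(X\Sigma_tX^\top)\big)\le1 .
\]
For $j\ge0$ let $\Lambda_j=2^{-j}\Lambda$. Average over $X$ with independent centred Gaussian rows of covariance $\Lambda_j^{-1}$. This gives $\E M_j\le1$, where
\[
M_j=\frac{\exp\big(\frac12\tr(N_t(\Sigma_t+\Lambda_j)^{-1}N_t^\top)\big)}{\det(I+\Lambda_j^{-1}\Sigma_t)^{n/2}} .
\]
Let $M=\sum_j2^{-j}M_j$, so that $\E M\le2$, and let $\tau_t=\tr(\Lambda^{-1}\Sigma_t)$. On $\cG_t$, take the least $j$ with $\Lambda_j\preceq\Sigma_t$. By \eqref{eq:excite}, $2^j\le CY_t$. Since $\Sigma_t+\Lambda_j\preceq2\Sigma_t$,
\begin{align}
S_t&\le4\log M_j+2n\log\det(I+\Lambda_j^{-1}\Sigma_t)\nonumber\\
&\le C(1+\log^+M+\log Y_t+\log^+\tau_t).\label{eq:Slog}
\end{align}

Let $\sigma_t$ be the maximum of $\|S_s\|_4$ over the powers of two $s\le t$. Then $\sigma_1=1$. Summing \eqref{eq:epoch} over the earlier epochs and using \eqref{eq:crude} gives $\bar R_t\le C\sigma_{t/2}m_t$. By \eqref{eq:energy} it follows that $\E\tau_t\le C\sigma_{t/2}$. Also $\E Y_t\le C\sigma_{t/2}$.

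For any random variable $\xi\ge0$, Markov's inequality gives $\|\log^+\xi\|_4\le C+\log^+\E\xi$. Apply this in \eqref{eq:Slog}, and use Lemma~\ref{lem:occ} on $\cG_t^c$. We obtain
\[
\|S_t\|_4\le C_3(1+\log\sigma_{t/2})
\]
for a constant $C_3$. Choose $\sigma\ge1$ with $C_3(1+\log\sigma)\le\sigma$. By induction, $\sigma_t\le\sigma$ for all $t$. Consequently $\|Y_t\|_4\le C$.

\emph{Step 5: summation.} By \eqref{eq:excite}, $\lambda_t\ge cm_t/Y_t$ on $\cG_t$. Using \eqref{eq:ls}, Step 4 and Lemma~\ref{lem:occ},
\begin{align*}
\|\varepsilon_t^2\|_2&\le\frac{C\|S_t\|_4\|Y_t\|_4}{m_t}+C\Pb(\cG_t^c)^{1/2}\le\frac C{m_t},\\
\Pb(\lambda_t<\sqrt t)&\le\Pb\Big(Y_t>\frac{cm_t}{\sqrt t}\Big)+\Pb(\cG_t^c)\le\frac{Ct}{m_t^2}.
\end{align*}
So \eqref{eq:epoch} gives $g_t\le Ct/m_t$ for $t\ge2$. The interval $[0,2]$ contributes at most $C$. Summing over $t\le T$ and comparing with the integral in \eqref{eq:psi} gives $\bar R_T\le C\Psi(T,D)$. By Lemma~\ref{lem:gap}, the same bound holds for $R_T$.

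If $D>0$, the probability of probing at time $t$ is at most $C/(D^2t)$. This is summable over powers of two, so the Borel--Cantelli lemma gives the last claim.
\end{proof}

\begin{proof}[Proof of part (b)]
Following \cite{polderman,sf}, we perturb the plant in a direction that the unconstrained optimal feedback cannot detect. We adapt the length of the perturbation to the gap.

Fix a unit vector $\zeta\in\R^n$ and let $\Xi_\theta=\zeta\,[-K_\theta\ \ 1]$. Then $\Xi_\theta\phi=\zeta e$. In this direction the variations of the plant satisfy $\dot A+\dot bK_\theta=0$. Differentiating \eqref{eq:riccati} therefore gives
\[
(A+bK_\theta)^\top\dot P+\dot P(A+bK_\theta)=0 .
\]
Hence $\dot P=0$, and
\begin{equation}\label{eq:dL}
L_{\theta+s\Xi_\theta}=L_\theta-s\,\zeta^\top P_\theta+O(s^2).
\end{equation}

For a small constant $\epsilon\in(0,1)$ and $\theta\in U$, put
\[
s=\frac{\epsilon}{t^{1/4}+\sqrt{D_\theta t}},\qquad\theta'=\Phi_t(\theta)=\theta+s\Xi_\theta .
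\]
Then $\epsilon^2/(2m_t)\le s^2\le\epsilon^2/m_t$. Choose a power of two $t_U$ such that, for $t\ge t_U$, we have $\Phi_t(U)\subset2U$ and $\Pb_\theta(\cG_{2t})\ge3/4$ for all agents. Let $t\ge t_U$.

\emph{Step 1: the two plants need different actions.} By Lemma~\ref{lem:value}(b),(d) and \eqref{eq:dL},
\[
w_{\theta'}-w_\theta=-s\,\zeta^\top P_\theta x+O(rs)\quad\text{on }O .
\]
By \eqref{eq:convex}, $\Gamma_\theta+\Gamma_{\theta'}\ge\frac12(w_\theta-w_{\theta'})^2$ for every action. After reducing $r$, the definition of $\cG_{2t}$ gives a constant $c_1>0$ such that
\begin{equation}\label{eq:sep}
\int_t^{2t}(\Gamma_\theta+\Gamma_{\theta'})\ge2c_1ts^2\quad\text{on }\cG_{2t}.
\end{equation}

\emph{Step 2: an agent with small regret cannot tell them apart.} Suppose that $\bar R_{2t}(\theta)\le\sqrt t$. By Girsanov's theorem and \eqref{eq:energy}, the relative entropy of $\Pb_\theta$ with respect to $\Pb_{\theta'}$ on $[0,2t]$ is
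\[
\frac{s^2}2\,\E_\theta\int_0^{2t}e^2\le\frac{s^2}2\big(2D_\theta t+\sqrt t+C\big)\le C\epsilon^2 .
\]
For small $\epsilon$, Pinsker's inequality bounds the total variation distance by $1/4$.

Let $E$ be the event $\int_t^{2t}\Gamma_\theta\ge c_1ts^2$, and let $E'$ be the same event for $\Gamma_{\theta'}$. By \eqref{eq:sep}, $\cG_{2t}\subset E\cup E'$. Hence $\Pb_\theta(E)+\Pb_{\theta'}(E')\ge1/2$. We have shown that
\begin{equation}\label{eq:twopoint}
\bar R_{2t}(\theta)>\sqrt t\quad\text{or}\quad g_t(\theta)+g_t(\Phi_t(\theta))\ge\frac{c\epsilon^2t}{m_t}.
\end{equation}

\emph{Step 3: summation over epochs and plants.} As a function of $\sqrt{D_\theta}$, the step $s$ is $\epsilon$-Lipschitz and bounded by $\epsilon$. By Lemma~\ref{lem:value}(c), the map $\Phi_t-\mathrm{id}$ is $C\epsilon$-Lipschitz. Fix $\epsilon$, independently of $U$, so that this constant is also at most $1/2$. Then $\Phi_t$ is injective with a $2$-Lipschitz inverse, so
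\begin{equation}\label{eq:cov}
\int_Ug_t(\Phi_t(\theta))\,d\theta\le2^{n(n+1)}\int_{2U}g_t(\theta)\,d\theta .
\end{equation}

Consider the powers of two in $[t_U,T/2]$. Those satisfying the first alternative in \eqref{eq:twopoint} have $t/m_t\le\sqrt t<\bar R_T(\theta)$. By summing a geometric series, their total contribution to $\sum t/m_t$ is at most $C\bar R_T(\theta)$. For the others we use the second alternative and $\sum_tg_t\le\bar R_T$. This gives
\[
\sum_t\frac t{m_t}\le C\bar R_T(\theta)+C\sum_tg_t(\Phi_t(\theta)).
\]
By \eqref{eq:psi}, the left side is at least $\Psi(T,D_\theta)-2\sqrt{t_U}$. Integrating over $U$ and using \eqref{eq:cov},
\[
\int_U\big(\Psi(T,D_\theta)-2\sqrt{t_U}\big)\,d\theta\le C\int_{2U}\bar R_T(\theta)\,d\theta .
\]
Finally, $|R_T-\bar R_T|\le C$ and $\Psi\ge\log(1+\sqrt T)$. The additive constants are therefore absorbed once $T\ge T_U$.
\end{proof}

\section{Proof of Theorem~\ref{th:shape}}\label{app:C}

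\begin{proof}
Constants may now depend on $r$. Theorem~\ref{th:law}, with $U=\Theta_{r/2}$, gives for large $T$
\begin{equation}\label{eq:sandwich}
c\int_{\Theta_{r/2}}\Psi(T,D_\theta)\,d\theta\le\mathcal R_T\le C\int_{\Theta_r}\Psi(T,D_\theta)\,d\theta .
\end{equation}
The function $\Psi$ is decreasing in $D$. Multiplying $D$ by a constant changes $\Psi$ by at most a constant factor.

Since $\zeta$ in \eqref{eq:dL} is arbitrary, $\theta\mapsto L_\theta$ is a submersion. The image of Lebesgue measure on either ball in \eqref{eq:sandwich} therefore has a bounded density on $\R^n$, which is bounded below near the origin. For $n\ge2$, the same holds for $L_\theta^\perp\in\R^{n-1}$.

By Lemma~\ref{lem:value}(a) and Lemma~\ref{lem:erg}(b),
\begin{equation}\label{eq:Dint}
c\int d_\theta^2\,e^{-C|x|^2}dx\le D_\theta\le C\int d_\theta^2\,e^{-c|x|^2}dx .
\end{equation}
We also need one integral. For a fixed ball $B\subset\R^k$ centred at the origin and $\alpha>0$, the substitution $y=T^{-1/(2\alpha)}y'$ gives
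\begin{equation}\label{eq:integral}
\int_B\Psi(T,|y|^\alpha)\,dy\asymp
\begin{cases}T^{(\alpha-k)/(2\alpha)},&k<\alpha,\\ \log^2T,&k=\alpha,\\ \log T,&k>\alpha.\end{cases}
\end{equation}
We drop the index $\theta$ below.

(a) If $L=0$, then $D=0$. Otherwise $d\le|L||x|\one\{|x|\ge\beta_a/|L|\}$. If $|L|\le\beta_a$, then also $d\ge\beta_a$ on the unit ball centred at $3\beta_aL^\top/|L|^2$. The bounds on $D$ follow from \eqref{eq:Dint}.

For a small $c'$, the plants with $|L|\le c'/\sqrt{\log T}$ have $D\le T^{-1/2}$, and hence $\Psi\ge c\sqrt T$. For a large $C'$, the plants with $|L|\ge C'/\sqrt{\log T}$ have $D\ge cT^{-1/4}$, and hence $\Psi\le CT^{1/4}\log T$. We always have $\Psi\le\sqrt T$, and the plants with $|L|\le\text{const}/\sqrt{\log T}$ occupy a volume of order $(\log T)^{-n/2}$. The rate follows from \eqref{eq:sandwich}.

For absolute tubes the width affects only the additive constant in \eqref{eq:safe}, so $r_0$ can be chosen independently of $\beta_a$. On $\Theta_{r_0}$ we have $R_T\ge-C$ by Lemma~\ref{lem:gap}. The lower bound on a smaller ball therefore extends to every $r\le r_0$.

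(b) Write $L=\ell K+L^\perp$, where $|\ell|\le\beta_r/2$ for small $r$. Then
\[
\big(|L^\perp x|-\tfrac32\beta_r|Kx|\big)_+\le d\le\big(|L^\perp x|-\tfrac12\beta_r|Kx|\big)_+ .
\]
Integrating first along $K^\top$ in \eqref{eq:Dint} gives $D\le C|L^\perp|^3$. Conversely, consider the points of the unit ball with $|L^\perp x|\ge|L^\perp|/2$ and $|Kx|\le|L^\perp|/(6\beta_r)$. They occupy a volume of at least $c|L^\perp|$, and $d\ge|L^\perp|/4$ on them. So $D\ge c|L^\perp|^3$.

For $n\ge2$, apply \eqref{eq:integral} with $k=n-1$ and $\alpha=3$. For $n=1$ we have $D=0$ and $\Psi=\sqrt T$.

(c) On the slab $|Kx|\le\delta$ we have $d=|Lx|$, so $D\ge c|L|^2$. The reverse bound is Lemma~\ref{lem:value}(a). Apply \eqref{eq:integral} with $k=n$ and $\alpha=2$.

We also record a finer upper bound. We have $d\le|Lx|\one\{|Kx|\le\delta+|Lx|/\beta_r\}$, so
\begin{equation}\label{eq:fraction}
D\le C|L|^2(\delta+|L|).
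\end{equation}
Here $C$ does not depend on $\delta$, because every feedback in the dead-zone tube also lies in the relative tube.

(d) For every admissible tube, $D\le C|L|^2$ by Lemma~\ref{lem:value}(a). Since $\Psi$ is decreasing in $D$, the claim follows from \eqref{eq:sandwich} and from \eqref{eq:integral} with $k=n$ and $\alpha=2$.
\end{proof}

\end{document}
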